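\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\leak}{\operatorname{leak}}
\newcommand{\eig}{\operatorname{eig}}

\begin{document}

\title{The $k$-means semidefinite program computes a sparsemax posterior}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mixon, Villar and Ward proposed to use the Peng--Wei relaxation of $k$-means as a denoiser. We ask whether it is a better or a worse estimator than exact $k$-means. To answer, we determine the optimizer of the relaxation to leading order, for Gaussian mixtures with a large signal-to-noise ratio $\Delta/\sigma$ and a sample size $N$ too large for the relaxation to be tight. For equally weighted spherical Gaussians, it is the soft clustering obtained by applying sparsemax, in place of softmax, to the log-likelihoods. The temperature is $1$ or $k$, according as the dimension is well below or well above $(\Delta/\sigma)^4\log N$. In low dimensions the relaxation outperforms exact $k$-means for every $k$ and every configuration of centers: its mean squared error is smaller by the factor $2(e-2)/\sqrt e$, and its bias by the factor $(3e-5)/(2\sqrt e)$. In high dimensions its mean squared error is smaller exactly when $k\le5$.
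\end{abstract}

\section{Introduction}

Suppose $x_1,\ldots,x_N\in\mathbb R^m$ are sampled independently from a mixture of $k\ge2$ Gaussians: the label $t_i$ equals $a\in[k]$ with probability $w_a>0$, and then $x_i\sim\mathcal N(\gamma_a,\sigma^2\Sigma_a)$. Put $\Delta_{ab}:=|\gamma_a-\gamma_b|$ and $\Delta:=\min_{a\ne b}\Delta_{ab}>0$. Call the mixture \emph{standard} if $w_a=1/k$ and $\Sigma_a=I$ for all $a$. Knowing only the points and $k$, how accurately can one move each point to the center of its own Gaussian?

One option is to solve the $k$-means problem and replace each point by its centroid. Mixon, Villar and Ward~\cite{MVW} proposed a tractable substitute. With $D_{ij}:=|x_i-x_j|^2$, let $X_D$ be an optimizer of the semidefinite program (SDP) of Peng and Wei~\cite{PW}:
\begin{equation}\label{sdp}
\text{minimize}\quad\Tr(DX)\qquad\text{subject to}\quad\Tr X=k,\quad X1=1,\quad X\ge0,\quad X\succeq0.
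\end{equation}
If $P=[x_1\cdots x_N]$, the denoised points are the columns $c_1,\ldots,c_N$ of $PX_D$. The authors of~\cite{MVW} bound the error of this denoiser. They also give evidence that the exact $k$-means centroids are biased, and they use that bias as a yardstick for their bound. But a relaxation need not inherit the statistical limits of the problem it relaxes. \emph{Which is the better estimator, $k$-means or its relaxation?}

The analyses of \eqref{sdp} that we know of do not decide this. They show either that
\begin{itemize}
\item[(a)] $X_D$ is exactly the matrix of a partition, or that
\item[(b)] $X_D$ is close to the matrix of the planted partition.
\end{itemize}
Results of the first kind include~\cite{ABC,IMPV,LLLSW,CY21}. When they apply, the two estimators coincide. For standard mixtures with $m\ll N$, the planted partition is recovered above the threshold $\Delta^2=8\sigma^2\log N$~\cite{CY21}. Results of the second kind begin with~\cite{MVW}. Giraud and Verzelen~\cite{GV}, and Fei and Chen~\cite{FC} for a balanced variant, proved that the error decays exponentially in $\Delta^2/\sigma^2$. Recently J.~Chen and Yang~\cite{CY26} found the sharp exponent, which in our range of dimensions gives the misclassification rate $\exp(-(1-o(1))\Delta^2/8\sigma^2)$. For the bias of $k$-means itself, an exponential upper bound appears in~\cite{SBB}. Since the two estimators have the same exponent, comparing them requires the leading constants, and for those we need to know what $X_D$ is.

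Here is the mechanism. A \emph{soft clustering} is a list $q=(q_1,\ldots,q_k)$ of nonnegative vectors in $\mathbb R^N$ that sum to $1$. Its matrix
\[
X_q:=\sum_{a=1}^k\frac{q_aq_a^\top}{1^\top q_a}
\]
meets every constraint of \eqref{sdp}, except that its trace is less than $k$ unless $q$ is a partition. Sharing a point near a Voronoi boundary between two clusters costs little and frees some trace. The SDP can spend that trace on principal components of the noise, at some rate of return $\lambda$. This suggests that each point $x$ chooses its own memberships
\begin{equation}\label{defp}
p(x):=\operatorname*{arg\,min}_{p\ge0,\ \sum_ap_a=1}\ \sum_{a=1}^k\Big(p_a|x-\gamma_a|^2-\frac{\lambda}{w_a}p_a(1-p_a)\Big).
\end{equation}
For a standard mixture, write $\lambda=\theta\sigma^2/k$. Then $p(x)$ is the Euclidean projection of the vector $(-|x-\gamma_a|^2/2\theta\sigma^2)_a$ onto the simplex. This is the \emph{sparsemax}~\cite{MA} of the log-likelihoods at temperature $\theta$. Memberships of this form are also used in quadratically regularized fuzzy clustering~\cite{MU}, where the user supplies the temperature. The SDP has no such parameter and is not told $\sigma$.

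\textbf{Our contribution.}
We prove that this picture is correct and identify $\lambda$, which changes with the dimension. We deduce the exact asymptotic denoising error, bias and misclassification rate of the SDP, and compare them with those of exact $k$-means. This sharpens~\cite{CY26} from an exponent to an asymptotic equivalence, though we keep $k$ and the centers fixed and take $m\ll N$, which~\cite{CY26} does not require. For synchronization problems, exact risks of SDP estimators were predicted in~\cite{JMR} by methods of statistical physics.

\textbf{Organization of this paper.}
Section~\ref{sec:summary} states the results. Section~\ref{sec:main} proves the description of $X_D$, and Sections~\ref{sec:denoise} and~\ref{sec:round} apply it to denoising and rounding. Section~\ref{sec:fine} locates the spare trace. Two probabilistic lemmas are proved in Section~\ref{sec:prob}.

\section{Summary of results}\label{sec:summary}

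We fix $k$, the weights and the centers, which lie in a coordinate subspace $\mathbb R^d\subseteq\mathbb R^m$. Either $m=d$ and the $\Sigma_a$ are fixed positive definite matrices, or $\Sigma_a=I_m$ for all $a$ and $m$ may grow. All limits are taken as $\sigma\to0$, with $N$ and $m$ depending on $\sigma$. Implicit constants depend only on the fixed data, and ``with high probability'' means with probability tending to one.

A deterministic quantity is \emph{negligible} if it is $O(\sigma^j)$ for every $j$. The letter $\delta$ denotes a positive negligible quantity that may change from line to line. We assume throughout that
\begin{equation}\label{assume}
\frac{e^{J/\sigma^2}}{N}\ \text{ and }\ \frac{m\log N}{N}\ \text{ are negligible,}\qquad\text{where }
J:=\min_{a\ne b}\frac{\Delta_{ab}^4}{8(\gamma_a-\gamma_b)^\top\Sigma_a(\gamma_a-\gamma_b)}.
\end{equation}
For a standard mixture, this holds if $m\le N^{1-\kappa}$ and $\Delta^2\le(8-\kappa)\sigma^2\log N$ for some fixed $\kappa>0$. Thus $N$ may range from just past the exact recovery threshold to infinity. We treat two regimes:
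\begin{align*}
&\text{\emph{low dimension:}}&m\sigma^4&=o(\log N),&\lambda&:=\sigma^2\max_aw_a\|\Sigma_a\|;\\
&\text{\emph{high dimension:}}&\log N&=o(m\sigma^4),&\lambda&:=\sigma^2.
\end{align*}
For a standard mixture, $\theta=1$ in low dimension and $\theta=k$ in high dimension. The letter $\xi$ denotes a relative error, again changing from line to line. It is negligible in low dimension and is $O((\log N/m\sigma^4)^{1/4})+\delta$ in high dimension. In both cases $\xi\to0$.

\subsection{The SDP versus exact $k$-means}

We follow the three steps of the analysis in~\cite{MVW}.

\textbf{Step 1: Approximation.}
Evaluating \eqref{defp} at the data gives a soft clustering, also denoted $p$. The trace that it frees is close to
\[
\epsilon:=\sum_{a=1}^k\frac1{w_a}\,\mathbb E\big[p_a(x)(1-p_a(x))\big].
\]
We will see that $\epsilon\asymp\sigma e^{-J/\sigma^2}$. This is also the order of the fraction of points on which $p$ differs from the planted partition. Let $\eig_1\ge\eig_2\ge\cdots$ denote eigenvalues and $\|\cdot\|_*$ the nuclear norm, and put $\hat\epsilon:=\sum_{j>k}\eig_j(X_D)$.

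\begin{theorem}\label{thm:main}
With high probability, every optimizer of \eqref{sdp} satisfies
\[
\|X_D-X_p\|_{\mathrm F}^2\le\xi\epsilon\qquad\text{and}\qquad|\hat\epsilon-\epsilon|\le\xi\epsilon.
\]
More precisely, there are a soft clustering $q$ and a matrix $Z\succeq0$ such that
\[
\frac1N\sum_{a,i}|q_a(i)-p_a(x_i)|\le\xi\epsilon,\qquad\|X_D-X_q-Z\|_*\le\xi\epsilon,\qquad|\Tr Z-\epsilon|\le\xi\epsilon.
\]
\end{theorem}

\textbf{Step 2: Denoising.}
Now take a standard mixture. Write $a\sim b$ if $\Delta_{ab}=\Delta$, let $\bar n$ be the average over $a$ of the number of $b\sim a$, and put $\omega:=\mathbb P(\mathcal N(0,1)>\Delta/2\sigma)$. As in~\cite{MVW}, we measure errors from $\tilde\gamma_a$, the mean of the sample points with label $a$. Define
\[
\mathcal R(\theta):=\frac{2}{\theta^2}\Big(e^{\theta/2}-(1+\theta)e^{-\theta/2}\Big),\qquad
\mathcal B(\theta):=\frac4\theta\sinh\frac\theta2-\cosh\frac\theta2.
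\]

\begin{theorem}\label{thm:denoise}
For a standard mixture, with high probability,
\[
\frac1N\sum_{i=1}^N|c_i-\tilde\gamma_{t_i}|^2=\big(\mathcal R(\theta)+o(1)\big)\,\bar n\Delta^2\omega.
\]
If $c_i$ is instead the centroid assigned to $x_i$ by a $k$-means-optimal partition, the same holds with $1$ in place of $\mathcal R(\theta)$.
\end{theorem}

The posterior mean, computed from the true parameters, has constant $\pi/4\approx0.785$. Some values for the SDP are as follows.
\begin{center}
\begin{tabular}{c|rrrrrr}
$\theta$&1&2&3&4&5&6\\\hline
$\mathcal R(\theta)$&0.871&0.807&0.798&0.839&0.935&1.097\\
$\mathcal B(\theta)$&0.957&0.807&0.487&$-0.135$&$-1.292$&$-3.389$
\end{tabular}
\end{center}
In low dimension, exact $k$-means therefore exceeds the Bayes risk by $27\%$ and its relaxation by $11\%$, whatever the number and arrangement of the centers. In high dimension the relaxation wins exactly when $k\le5$. Indeed, for $\theta\ge6$ we have $\mathcal R(\theta)\ge2(e^{\theta/2}-0.35)/\theta^2$, which is increasing and exceeds $1$.

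\textbf{Step 3: Rounding.}
We use the greedy scheme of~\cite{MVW} with two changes: the radius $\hat r:=\sqrt{\hat\epsilon}$ is read from $X_D$, and the output is an average. Repeat the following $k$ times. Select a remaining column of $PX_D$ with the most remaining columns within distance $2\hat r$. Remove all columns within $4\hat r$ of it and record their mean. Call the recorded means $v_1,\ldots,v_k$, and label each $i$ by the $v_a$ nearest to $c_i$.

\begin{theorem}\label{thm:round}
For a standard mixture, the following hold with high probability after permuting the $v_a$.
\begin{itemize}
\item[(i)] The fraction of mislabeled points is $(1+o(1))\bar n\omega$, which is asymptotic to the Bayes error.
\item[(ii)] Suppose also that $m/(N\epsilon)$ is negligible and, in high dimension, that $\log N=o(m\sigma^{12})$. Then
\[
v_a-\tilde\gamma_a=\frac{4\sigma^2\omega}{\Delta^2}\Big(\mathcal B(\theta)\sum_{b\sim a}(\gamma_a-\gamma_b)+o(1)\Big).
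\]
The $k$-means-optimal centroids satisfy the same formula with $1$ in place of $\mathcal B(\theta)$.
\end{itemize}
\end{theorem}

The sum in (ii) is nonzero for some $a$, because $\sum_a\gamma_a\cdot\sum_{b\sim a}(\gamma_a-\gamma_b)=k\bar n\Delta^2/2$. With the factor $1$, the right-hand side is the displacement of the Voronoi means of~\cite{MVW} from the true centers. So in low dimension the SDP removes a fixed fraction of that bias. In high dimension it overcorrects once $k\ge4$.

\subsection{Rank and repeated columns}

In the experiments of~\cite{MVW}, $X_D$ tends to have rank $O(k)$ and $PX_D$ has many repeated columns. Theorem~\ref{thm:main} shows that the rank exceeds $k$. In fixed dimension we can say where the excess lies. Let $\nu_a(q):=Pq_a/1^\top q_a$ denote the centroids of a soft clustering, and put
\[
E_a:=\ker(\lambda I-w_a\sigma^2\Sigma_a),\qquad n_E:=\sum_a\dim E_a\in[1,km].
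\]

\begin{theorem}\label{thm:fine}
Suppose $m=d$. With high probability, every optimizer has the following properties.
\begin{itemize}
\item[(i)] $\sum_{j>k+n_E}\eig_j(X_D)\le\delta\epsilon$.
\item[(ii)] There are matrices $A_a\succeq0$ with range in $E_a$ and $\sum_a\Tr A_a=(1+O(\delta))\epsilon$ such that
\[
\frac1N\sum_{i=1}^N\Big|c_i-\sum_bp_b(x_i)\nu_b(p)-A_{t_i}(x_i-\gamma_{t_i})\Big|\le\delta\epsilon.
\]
\item[(iii)] For at least one $a$, no vector occurs more than $o(N)$ times among the $c_i$ with $t_i=a$.
\end{itemize}
\end{theorem}

For generic weights and covariances, $n_E=1$. Then $X_D$ has rank $k+1$ up to the stated error. To the same accuracy, the bulk of each cluster but one collapses to a point. The bulk of the cluster that maximizes $w_a\|\Sigma_a\|$ is projected onto its principal axis and shrunk by the factor $\epsilon$. We do not determine the exact rank, whether the other clusters have exactly repeated columns, or what happens when $m\sigma^4\asymp\log N$.

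\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

We write $\E$ for the average over $i\in[N]$, and keep $\mathbb E$ for expectation. For $f,f'\in\mathbb R^N$, put $\|f\|_s:=(\E|f|^s)^{1/s}$, $\langle f,f'\rangle:=\E ff'$ and $f\otimes f':=ff'^\top/N$. Matrix norms are the usual ones, and $\|\cdot\|$ is the operator norm. For soft clusterings, $\|q-q'\|_1:=\sum_a\|q_a-q_a'\|_1$. Let $1_a$ be the indicator of $\{i:t_i=a\}$, and let $p^0$ be the partition by nearest true center.

Split $x_i=(y_i,g_i)\in\mathbb R^d\times\mathbb R^{m-d}$ and put $h_a:=|x-\gamma_a|^2-\min_b|x-\gamma_b|^2$. The \emph{gap} of a point is the second smallest of its $h_a$. The gap, $h$ and $p$ depend only on $y$. With $\rho:=w_{\min}\Delta/(25k)$, define the cores and the ambiguous set by
\begin{gather*}
C_a:=\{i:|y_i-\gamma_a|\le\rho\},\qquad C:=\textstyle\bigcup_aC_a,\\
L:=\{i:h_b(i)-h_{t_i}(i)\le20\lambda/w_{\min}\text{ for some }b\ne t_i\}.
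\end{gather*}
For $i\in C_a$, put $r_i:=x_i-\gamma_a$. Let $U=[U_1\cdots U_k]$, where $U_a$ is the $N\times m$ matrix whose $i$th row is $r_i^\top/\sqrt N$ for $i\in C_a$ and zero otherwise.

\begin{lemma}\label{lem:sample}
We have $\epsilon\asymp\mathbb P(i\in L)\asymp\sigma e^{-J/\sigma^2}$. With high probability, the following hold for all $a$.
\begin{itemize}
\item[(a)] $\E1_a$ and $\E1_{C_a}$ are $w_a+O(\delta)$, $\ \E(1+|y|^4)1_{C^c}\le\delta$, $\ |\E r1_{C_a}|\le\delta$, and $\|U_a^\top U_a-w_a\sigma^2\Sigma_a\|\le\delta$.
\item[(b)] $\E1_L\lesssim\epsilon$ and $\sum_b\E p_b(1-p_b)/w_b=(1+O(\delta))\epsilon$.
\item[(c)] $\max_i|(x_i-\gamma_a)\cdot(\tilde\gamma_a-\gamma_a)|\le\delta$ and $|\tilde\gamma_a-\gamma_a|\le\delta$.
\item[(d)] $|\E xf|\lesssim\|f\|_1+(\epsilon+\sqrt{m/N})\|f\|_2$ for all $f\in\mathbb R^N$. In particular, $\|P\|\lesssim\sqrt N$.
\end{itemize}
\end{lemma}

Since $X1=1$, the optimizers of \eqref{sdp} do not change if we replace $D$ by
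\[
H_{ij}:=\frac1{2N}\Big(D_{ij}-\min_b|x_i-\gamma_b|^2-\min_b|x_j-\gamma_b|^2\Big).
\]
For every $a$ we have $NH_{ij}=\frac12h_a(i)+\frac12h_a(j)-(x_i-\gamma_a)\cdot(x_j-\gamma_a)$. Hence
\begin{equation}\label{Hq}
\Tr(HX_q)=\sum_a\Big(\E h_aq_a-\frac{|\E(x-\gamma_a)q_a|^2}{\E q_a}\Big),
\end{equation}
and $\Tr(HW)=-\Tr(PWP^\top)/N$ for every symmetric $W$ with $W1=0$.

The next lemma says that spare trace earns at most $\lambda$ per unit. It is an approximate form of the dual certificates used to prove tightness~\cite{IMPV,LLLSW,CY21}. The top eigenvalue of the within-cluster scatter, which is our low-dimensional $\lambda$, already appears in the necessary condition for tightness in~\cite{LLLSW}.

\begin{lemma}\label{lem:split}
With high probability, $H=K+M-T$ for symmetric matrices with the following properties.
\begin{itemize}
\item[(a)] $K$ and $M$ vanish outside the blocks $C_a\times C_b$ with $a\ne b$.
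\item[(b)] On each such block, $K_{ij}$ is a function of $i$ plus a function of $j$, and $\Delta^2/4\le NK_{ij}\lesssim1$.
\item[(c)] $M\ge0$, and its row sums are at most $4\rho^2$.
\item[(d)] $\|T\|\le\lambda+\delta$. If $m=d$, then $\|T-UU^\top\|\le\delta$.
\end{itemize}
In particular, $\|H\|\lesssim1$.
\end{lemma}

See Section~\ref{sec:prob} for both proofs. The rest of this section is deterministic, given the conclusions of these two lemmas. We begin with soft clusterings. Put
\begin{gather*}
\err(q):=\sum_a\|q_a-1_a\|_1,\qquad\leak(q):=\sum_{a\ne b}\E q_b1_{C_a},\\
F(q):=\sum_a\E\Big[h_aq_a-\frac\lambda{w_a}q_a(1-q_a)\Big].
\end{gather*}

\begin{lemma}\label{lem:growth}
We have $p=p^0$ on $C\cup L^c$, and $\err(p)+\err(p^0)\lesssim\epsilon$. For every soft clustering $q$, the excess $Y:=F(q)-F(p)$ satisfies
\begin{equation}\label{growth}
Y\ge0.72\sum_{a\ne b}\Delta_{ab}^2\,\E q_b1_{C_a},\qquad
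\|q-p\|_1\lesssim\frac Y{\sigma^2}+\sqrt{\frac{\epsilon Y}{\sigma^2}},\qquad
\err(q)\lesssim\frac Y{\sigma^2}+\epsilon.
\end{equation}
\end{lemma}

\begin{proof}
Fix a point, and let $\phi$ be its term in $F$, viewed as a function on the simplex. Since $p$ minimizes $\phi$,
\[
\phi(q)-\phi(p)=\nabla\phi(p)\cdot(q-p)+\sum_a\frac\lambda{w_a}(q_a-p_a)^2,
\]
and the first term is nonnegative. Suppose the nearest center is $\gamma_a$ and the gap exceeds $20\lambda/w_{\min}$, as it does on $C\cup L^c$. At the $a$th vertex, $\partial_b\phi-\partial_a\phi=h_b-\lambda/w_a-\lambda/w_b\ge0.9h_b$ for $b\ne a$. So $p$ is that vertex, and $\phi(q)-\phi(p)\ge0.9\sum_bh_bq_b$. Off $L$ we also have $a=t_i$, which bounds $\err(p)$ and $\err(p^0)$.

On $C_a$ we have $h_b\ge\Delta_{ab}^2-2\rho\Delta_{ab}\ge0.8\Delta_{ab}^2$, which gives the first inequality. For the second, use the linear bound off $L$, and the quadratic term with Cauchy--Schwarz on $L$. The third follows from the second.
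\end{proof}

Put $\Lambda_0:=\sum_a(\E1_a)|\tilde\gamma_a-\gamma_a|^2$ and
\[
\Lambda(X):=\Tr(HX)+\lambda(\Tr X-k)+\Lambda_0.
\]
Then $X_D$ minimizes $\Lambda$ over the feasible set of \eqref{sdp}.

\begin{lemma}\label{lem:soft}
If $\leak(q)=o(1)$, then, up to errors $o(\leak(q))+O(\delta\err(q))$,
\[
\Tr(HX_q)+\Lambda_0=\sum_a\E h_aq_a,\qquad k-\Tr X_q=\sum_a\frac{\E q_a(1-q_a)}{w_a},\qquad\Lambda(X_q)=F(q).
\]
\end{lemma}

\begin{proof}
We have $\err\le2\leak+\delta=o(1)$, so $\err^2\le o(\leak)+\delta\err$. It therefore suffices to obtain errors $O(\err^2+\delta\err)$. In \eqref{Hq}, write
\[
\E(x-\gamma_a)q_a=(\E1_a)(\tilde\gamma_a-\gamma_a)+\E(x-\gamma_a)(q_a-1_a).
\]
By Lemma~\ref{lem:sample}(c), the first vector has norm at most $\delta$, and its inner product with the second is $O(\delta\err)$. By Lemma~\ref{lem:sample}(d), the second has squared norm $O(\err^2+\delta\err)$. Since $\E q_a=\E1_a+O(\err)$, the first formula follows. For the second, note that $k-\Tr X_q=\sum_a\E q_a(1-q_a)/\E q_a$, where $\E q_a(1-q_a)\le\err$ and $|\E q_a-w_a|\le\err+\delta$. The third combines the first two.
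\end{proof}

Next we show that the rate of return $\lambda$ is attained.

\begin{lemma}\label{lem:upper}
$\Lambda(X_D)\le F(p)+\sigma^2\xi^2\epsilon$.
\end{lemma}

\begin{proof}
We first find $W\succeq0$ with $W1=0$, $\Tr W=1$ and $\Tr(HW)\le-\lambda+\delta$.

In low dimension, choose $a$ and a unit vector $u\in\mathbb R^d$ with $w_a\sigma^2\Sigma_au=\lambda u$. Let $f$ equal $u\cdot r$ minus its mean on $C_a$, and zero elsewhere. Then $\E(u\cdot x)f=\|f\|_2^2=\lambda+O(\delta)$, so $W:=f\otimes f/\|f\|_2^2$ works. It is supported on $C_a\times C_a$, where $N|W_{ij}|\lesssim\sigma^{-2}$ and $N(X_p)_{ij}\ge1$. Put $\alpha:=0$.

In high dimension, let $\bar G$ have columns $g_i-\E g$, and take $W:=\bar G^\top\bar G/\|\bar G\|_{\mathrm F}^2$. We add the following events of high probability to those already assumed: $\|\bar G\|_{\mathrm F}^2=N(m-d)(\sigma^2+O(\delta))$, $|\E g|^2\le2\sigma^2m/N$, $|g_i|^2\le2\sigma^2m$, and $|g_i\cdot g_j|\lesssim\sigma^2\sqrt{m\log N}$ for all $i\ne j$. They follow from Gaussian tail bounds, since $\log N=o(m)$. Then
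\[
-\Tr(HW)\ge\frac{\|\bar G\bar G^\top\|_{\mathrm F}^2}{N\|\bar G\|_{\mathrm F}^2}\ge\frac{\|\bar G\|_{\mathrm F}^2}{N(m-d)}\ge\lambda-\delta,
\]
and $NW_{ij}\ge-\alpha$ for some $\alpha\lesssim\sqrt{\log N/m}+N^{-1/2}$.

In both cases, let
\[
X:=(1-2\alpha\epsilon)X_p+2\alpha\epsilon\,(1\otimes1)+\tau W,
\]
with $\tau$ chosen so that $\Tr X=k$. By Lemmas~\ref{lem:soft} and~\ref{lem:sample}(b), $\tau=(1+o(1))\epsilon$. The entry bounds give $X\ge0$, so $X$ is feasible. Finally, $\Lambda(X)\le\Lambda(X_p)+O(\alpha\epsilon)+\delta\tau\le F(p)+O(\alpha+\delta)\epsilon$.
\end{proof}

For the matching lower bound, we extract a soft clustering from an arbitrary feasible $X$. Put $\eta_{ab}:=\langle1_{C_a},X1_{C_b}\rangle\ge0$ and $\eta:=\sum_{a\ne b}\eta_{ab}$. Lemma~\ref{lem:split} gives $\Tr(HX)\ge\Delta^2\eta/4-k(\lambda+\delta)$, while \eqref{Hq} gives $\Tr(HX_{p^0})\le0$. Therefore
\begin{equation}\label{apriori}
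\Tr(HX)\le\Tr(HX_{p^0})\quad\Longrightarrow\quad\eta\lesssim\sigma^2.
\end{equation}
This applies to $X_D$. Let $f_{ab}:=1_{C_a}/\E1_{C_a}-1_{C_b}/\E1_{C_b}$.

\begin{lemma}\label{lem:normal}
Let $X$ be feasible with $\eta\lesssim\sigma^2$. There are a soft clustering $q$ and a matrix $Z\succeq0$, of trace $\tau\le k$, such that $Z1_{C_a}=0$ for all $a$ and
\begin{gather}
\Big\|X-X_q-\sum_{a<b}\eta_{ab}\,f_{ab}\otimes f_{ab}-Z\Big\|_*\le o(\eta)+\delta\tau,\label{nf1}\\
\E q_b1_{C_a}=(1+o(1))\eta_{ab}+O(\delta\tau)\qquad(a\ne b),\label{nf2}\\
\Tr(MZ)\ge-0.04\Delta^2\eta,\qquad\frac1N\sum_{a\ne b}\ \sum_{i\in C_a,\,j\in C_b}|Z_{ij}|\lesssim\eta.\label{nf3}
\end{gather}
\end{lemma}

\begin{proof}
Let $u_a:=X1_{C_a}$. Its entries lie in $[0,1]$ and its average is $\mu_a:=\E1_{C_a}$. Thus $\eta_{aa}=\mu_a-O(\eta+\delta)$ and $\|u_a-1_{C_a}\|_2=o(1)$. The $k\times k$ matrix $Q:=(\eta_{ab})$ is $\operatorname{diag}(w)+o(1)$. So for small $\sigma$,
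\begin{equation}\label{Qinv}
0<(Q^{-1})_{aa}\le2/w_{\min},\qquad|(Q^{-1})_{ab}|\le2\eta/w_{\min}^2\quad(a\ne b).
\end{equation}
Define the Schur complement
\begin{equation}\label{defZ}
Z:=X-\sum_{a,b}(Q^{-1})_{ab}\,u_a\otimes u_b.
\end{equation}
Then $0\preceq Z\preceq X$ and $Z1_{C_a}=0$.

Put $\beta:=Q^{-1}\mu$, so that $\beta_a=1+o(1)$, and put $\bar u_a:=\beta_au_a\ge0$. Applying \eqref{defZ} to the vector $1$ gives $\sum_a\bar u_a=1-Z1_{C^c}$, and $\|Z1_{C^c}\|_2\le\delta\tau$. Let $q$ be obtained by rescaling $\bar u$ to sum to one at each index, with an arbitrary choice where $\bar u$ vanishes. Then $\|q_a-\bar u_a\|_2\le\delta\tau$, which gives \eqref{nf2}.

The matrix $Q':=(\beta_a\eta_{ab}\beta_b)$ has row sums $\beta_a\mu_a=\E\bar u_a$. Hence $Q'=\Omega-\mathcal L$, where $\Omega:=\operatorname{diag}(\E\bar u_a)$ and $\mathcal L$ is the graph Laplacian with edge weights $Q'_{ab}$. Substituting $Q'^{-1}=\Omega^{-1}+\Omega^{-1}\mathcal L\Omega^{-1}+O(\eta^2)$ into $X-Z=\sum_{a,b}(Q'^{-1})_{ab}\,\bar u_a\otimes\bar u_b$ gives
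\[
X-Z=\sum_a\frac{\bar u_a\otimes\bar u_a}{\E\bar u_a}+\sum_{a<b}Q'_{ab}\Big(\frac{\bar u_a}{\E\bar u_a}-\frac{\bar u_b}{\E\bar u_b}\Big)^{\otimes2}+O(\eta^2)
\]
in nuclear norm. The first sum is within $\delta\tau$ of $X_q$, and the second is within $o(\eta)$ of the sum in \eqref{nf1}. This proves \eqref{nf1}.

For all $a,b$ we have $0\le\langle u_a,Mu_b\rangle\le4\rho^2$. Also $\langle u_a,Mu_a\rangle\le8\rho^2\eta$, because every nonzero entry of $M$ has an index in $C\setminus C_a$. Since $\Tr(MX)\ge0$, \eqref{Qinv} and \eqref{defZ} give $\Tr(MZ)\ge-24k^2w_{\min}^{-2}\rho^2\eta\ge-0.04\Delta^2\eta$. Lastly, the $(a,b)$ term of the sum in \eqref{nf3} is at most $\eta_{ab}+\sum_{a',b'}\eta_{aa'}|(Q^{-1})_{a'b'}|\eta_{b'b}$. Each product here has an off-diagonal factor, so the total is $O(\eta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:normal} to $X_D$. Put $Y:=F(q)-F(p)$ and $V:=\sum_{a<b}\Delta_{ab}^2\eta_{ab}\asymp\eta$. By \eqref{nf2} and \eqref{growth},
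\[
\leak(q)=o(1),\qquad\leak(q)\lesssim Y,\qquad(1.44-o(1))V\le Y+\delta\tau.
\]
Taking traces in \eqref{nf1} gives $\tau\lesssim\err(q)+\eta+\delta\tau$. With \eqref{growth} and the last display, this yields $\tau\lesssim Y/\sigma^2+\epsilon$. Consequently each of $o(\eta)$, $\delta\tau$, $o(\leak(q))$ and $\delta\err(q)$ is at most $o(Y)+\delta\epsilon$.

Now evaluate $\Lambda(X_D)$ term by term using \eqref{nf1}. Lemma~\ref{lem:soft} handles $X_q$. Since $\E f_{ab}=0$, we have $\Tr(H\,f_{ab}\otimes f_{ab})=-|\E xf_{ab}|^2=-\Delta_{ab}^2+o(1)$. Since $Z1_{C_a}=0$, Lemma~\ref{lem:split}(b) gives $\Tr(KZ)=0$, and \eqref{nf3} gives $\Tr(MZ)\ge-0.08V$. Therefore
\begin{align*}
\Lambda(X_D)&\ge F(q)-1.08V+\Tr((\lambda I-T)Z)-o(Y)-\delta\epsilon\\
&\ge F(p)+\big(\tfrac14-o(1)\big)Y+\Tr((\lambda I-T)Z)-\delta\epsilon.
\end{align*}
The trace term is at least $-\delta\tau$. Comparing with Lemma~\ref{lem:upper}, we obtain
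\begin{equation}\label{key}
Y\le\sigma^2\xi^2\epsilon,\qquad\eta\le\sigma^2\xi^2\epsilon,\qquad\Tr((\lambda I-T)Z)\le\sigma^2\xi^2\epsilon.
\end{equation}
Then \eqref{growth} gives $\|q-p\|_1\le\xi\epsilon$, and \eqref{nf1} gives $\|X_D-X_q-Z\|_*\le\xi\epsilon$. Taking traces and using Lemmas~\ref{lem:soft} and~\ref{lem:sample}(b) gives $|\tau-\epsilon|\le\xi\epsilon$. The Frobenius bound follows, because $\|X_q-X_p\|_{\mathrm F}^2\lesssim\|q-p\|_1$ and $\|Z\|_{\mathrm F}\le\tau$.

It remains to treat the spectrum. The matrix $X_q$ has $k$ nonzero eigenvalues, each $1-o(1)$. We have $\|Zq_a\|_2\le\tau\|q_a-1_{C_a}\|_2\le\delta\epsilon$. So compressing $Z$ to the kernel of $X_q$ changes it by at most $\delta\epsilon$ in nuclear norm. The $\ell_1$ distance between the ordered spectra of two symmetric matrices is at most the nuclear norm of their difference~\cite{Bhatia}. Hence
\begin{equation}\label{spec}
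\sum_{j\ge1}|\eig_{k+j}(X_D)-\eig_j(Z)|\le\xi\epsilon,
\end{equation}
and so $|\hat\epsilon-\epsilon|\le\xi\epsilon$.
\end{proof}

\section{Denoising}\label{sec:denoise}

We first record two consequences of the above. If $\E q_a$ and $\E q'_a$ are bounded below, then the identity $\nu_a(q)-\nu_a(q')=\E(x-\nu_a(q'))(q_a-q'_a)/\E q_a$ and Lemma~\ref{lem:sample}(d) give
\begin{equation}\label{centroid}
|\nu_a(q)-\nu_a(q')|\lesssim\|q-q'\|_1+\big(\epsilon+\sqrt{m/N}\big)\|q-q'\|_1^{1/2}.
\end{equation}
Next, take $q$ and $Z$ from the proof of Theorem~\ref{thm:main}, and let $\zeta_i$ be the $i$th column of $PZ$. Since $\|P\|\lesssim\sqrt N$,
\begin{equation}\label{columns}
\E\Big|c-\sum_bq_b\nu_b(q)-\zeta\Big|^2\le(\xi\epsilon)^2,\qquad\E|\zeta|^2\lesssim\epsilon^2.
\end{equation}
In the rest of this section and the next, the mixture is standard, so $\omega\asymp\epsilon$.

\begin{lemma}\label{lem:integrals}
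Let $(\pi,\mathcal R,\mathcal B)$ be either $(p,\mathcal R(\theta),\mathcal B(\theta))$ or $(p^0,1,1)$. Then
\begin{align*}
\mathbb E\Big|\sum_b\pi_b(x)\gamma_b-\gamma_t\Big|^2&=(\mathcal R+o(1))\,\bar n\Delta^2\omega,\\
k\,\mathbb E\big[(x-\gamma_a)(\pi_a(x)-1_{t=a})\big]&=\frac{4\sigma^2\omega}{\Delta^2}\Big(\mathcal B\sum_{b\sim a}(\gamma_a-\gamma_b)+o(1)\Big).
\end{align*}
\end{lemma}

\begin{proof}
The coordinates $g$ are centered and independent of $(y,t)$, so only $y$ matters. Let $\mathbb E_a$ denote expectation given $t=a$, and put $\ell_{ab}:=(|y-\gamma_a|^2-|y-\gamma_b|^2)/2\sigma^2$.

In the closed ball of radius $\Delta/2$ about $\gamma_a$, we have $\ell_{ab}\le0$ for $b\ne a$. Equality holds only if $b\sim a$ and $y=(\gamma_a+\gamma_b)/2$. By compactness, there is a fixed $\kappa>0$ with the following property. If $|y-\gamma_a|\le\Delta/2+\kappa$, then at most one $b\ne a$ has $\ell_{ab}\ge-\kappa/\sigma^2$, and this $b$ satisfies $b\sim a$. Call a point with label $a$ \emph{typical} if it lies in this larger ball. Atypical points have probability at most $\delta\omega$, and they contribute $O(\delta\omega)$ to each expectation below.

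At a typical point, only $a$ and at most one neighbor can receive weight. Solving \eqref{defp} for two centers gives $\pi_b=\chi(\ell_{ab})$ for each $b\sim a$. For $p$, $\chi(\ell)$ is $\frac12+\frac\ell{2\theta}$ clipped to $[0,1]$. For $p^0$, $\chi(\ell)=1_{\ell>0}$. Given $t=a$ and $b\sim a$, the variable $\ell=\ell_{ab}$ is $\mathcal N(-\Delta^2/2\sigma^2,\Delta^2/\sigma^2)$. Its density is
\begin{equation}\label{density}
(1+o(1))\,\frac\omega2\,e^{-\ell/2}\,e^{-\sigma^2\ell^2/2\Delta^2},
\end{equation}
where the $o(1)$ does not depend on $\ell$. By dominated convergence, the first formula holds with $\mathcal R=\frac12\int\chi^2e^{-\ell/2}\,d\ell$.

Up to $O(\delta\omega)$, the left side of the second formula is
\[
\sum_{b\sim a}\Big(\mathbb E_b(y-\gamma_a)\chi(\ell_{ba})-\mathbb E_a(y-\gamma_a)\chi(\ell_{ab})\Big).
\]
Reflection in the bisector of $\gamma_a$ and $\gamma_b$ exchanges the two Gaussians and moves $y$ by $2\sigma^2\ell_{ab}(\gamma_a-\gamma_b)/\Delta^2$. So the $b$th term equals $2\sigma^2\Delta^{-2}(\gamma_a-\gamma_b)\,\mathbb E_a\ell\chi(\ell)$. By \eqref{density}, the second formula holds with $\mathcal B=\frac14\int\ell\chi e^{-\ell/2}\,d\ell$.

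Both integrals equal $1$ for $p^0$. For $p$, integration by parts gives
\[
\mathcal R=\int_{-\theta}^\theta\frac{\ell+\theta}{2\theta^2}e^{-\ell/2}\,d\ell=\mathcal R(\theta),\qquad
\mathcal B=\int_{-\theta}^\theta\frac{\ell+2}{4\theta}e^{-\ell/2}\,d\ell=\mathcal B(\theta).\qedhere
\]
\end{proof}

The same argument gives the Bayes constant quoted in Section~\ref{sec:summary}. The posterior weight of $b$ is at most $e^{\ell_{ab}}$, and $\mathbb E_ae^{\ell_{ab}/2}\le e^{-\Delta^2/8\sigma^2}$. So the weights with $\ell_{ab}<-\kappa/\sigma^2$ contribute at most $\delta\omega$ in mean square. We may thus take $\chi=1/(1+e^{-\ell})$, for which $\frac12\int\chi^2e^{-\ell/2}\,d\ell=\int_0^\infty(1+u^2)^{-2}\,du=\pi/4$.

\begin{lemma}\label{lem:kmeans}
With high probability, every $k$-means-optimal partition $q$ satisfies $\|q-p^0\|_1\le\delta\epsilon$ after relabeling.
\end{lemma}

\begin{proof}
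We have $\Tr(HX_q)\le\Tr(HX_{p^0})$, so \eqref{apriori} applies to $X_q$. Each core $C_a$ has at least a $1/k$ fraction of its points in a single cluster of $q$. That cluster meets every other core in $O(\eta N)$ points, since
\[
\eta_{ab}=\sum_{a'}\frac{(\E q_{a'}1_{C_a})(\E q_{a'}1_{C_b})}{\E q_{a'}}.
\]
These $k$ clusters are therefore distinct, and after relabeling, $\leak(q)=o(1)$.

Let $Y_0:=\sum_a\E h_aq_a$. The lower bounds on $h_b$ over $C$ and $L^c$ give $\leak(q)\lesssim Y_0$ and $\err(q)\lesssim Y_0/\sigma^2+\epsilon$. Applying Lemma~\ref{lem:soft} to $q$ and $p^0$ now gives $Y_0\le o(Y_0)+\delta\epsilon$. So $Y_0\le\delta_1^2\epsilon$ for some negligible $\delta_1$. Among points whose gap exceeds $\delta_1$, the partitions $q$ and $p^0$ thus differ at most $\delta_1\epsilon N$ times. A typical point with smaller gap has $|\ell_{ab}|\le\delta_1/\sigma^2$ for a neighbor $b$. By \eqref{density} and Markov's inequality, at most $\delta\epsilon N$ points are of this kind or atypical.
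\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:denoise}]
Take $q$ from Theorem~\ref{thm:main}. Since $\err(q)\lesssim\epsilon$, comparing $q$ with the planted partition in \eqref{centroid} gives $|\nu_b(q)-\tilde\gamma_b|^2\le\delta\epsilon$. Combining this with \eqref{columns} and $\|q-p\|_1\le\xi\epsilon$ gives
\begin{equation}\label{L2}
\E\Big|c-\sum_bp_b\tilde\gamma_b\Big|^2=o(\epsilon).
\end{equation}
Also $|\tilde\gamma_b-\gamma_b|\le\delta$ and $\err(p)\lesssim\epsilon$. So $c-\tilde\gamma_t$ differs from $\sum_b(p_b-1_b)\gamma_b$ by $o(\sqrt\epsilon)$ in root mean square. The squared norm of the latter is bounded and vanishes off $L$. Its average therefore has standard deviation $O(\sqrt{\epsilon/N})\le\delta\epsilon$, and its expectation is given by Lemma~\ref{lem:integrals}. For $k$-means, repeat the argument with $p^0$ and Lemma~\ref{lem:kmeans}.
\end{proof}

\section{Rounding}\label{sec:round}

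\begin{lemma}\label{lem:round}
With $q$ as in \eqref{columns}, we have $|v_a-\nu_a(q)|\le\xi\epsilon$ after permuting the $v_a$.
\end{lemma}

\begin{proof}
Abbreviate $\nu_a=\nu_a(q)$. By \eqref{columns}, $\E|c-\nu_t|\lesssim\epsilon$. Call $i$ \emph{good} if $|c_i-\nu_{t_i}|\le\hat r$. Since $\hat r\asymp\sqrt\epsilon$, all but $\delta N$ indices are good.

We first argue as in~\cite{MVW}. Suppose that each earlier round removed all good columns of one label and no other good columns. The good columns of an unused label lie within $2\hat r$ of one another. So the column selected next has at least $w_{\min}N/2$ remaining columns within $2\hat r$. One of these is good, with some unused label $a$, so the selected column is within $3\hat r$ of $\nu_a$. The removed set $S$ then contains all good indices with label $a$, and only columns within $7\hat r$ of $\nu_a$. This continues the induction.

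It remains to bound $\E(c-\nu_a)1_S$. Let $S':=\{i\in S\setminus L:t_i=a\}$. An index in $S\setminus S'$ lies in $L$ or has $|c_i-\nu_{t_i}|\ge\Delta/2$. There are $O(\epsilon N)$ such indices, so they contribute $O(\hat r\epsilon)\le\delta\epsilon$. On $S'$ we have $p_a=1$. So by \eqref{columns}, the contribution of $S'$ is within $\xi\epsilon$ of
\[
\E\zeta1_{S'}=\frac1NPZ1_{S'}=\frac1NPZ(1_{S'}-1_{C_a}).
\]
This has norm $O(\epsilon\|1_{S'}-1_{C_a}\|_2)\le\delta\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:round}]
(i) By Lemma~\ref{lem:round} and \eqref{centroid}, $|v_a-\gamma_a|\le\delta$. Let $\alpha\to0$ sufficiently slowly. By \eqref{L2} and \eqref{density}, all but $o(\epsilon N)$ points are typical and satisfy both $|c_i-\sum_bp_b(x_i)\gamma_b|\le\alpha$ and $|\ell_{t_ib}|\ge\sqrt\alpha$ for every $b\sim t_i$.

For such a point, $\sum_bp_b(x_i)\gamma_b$ is either the center nearest to $x_i$ or lies on a segment between two neighboring centers. In the second case it is at distance $\gtrsim\sqrt\alpha$ from the midpoint, on the same side as $x_i$. Every third center is at distance at least $\sqrt3\Delta/2$ from that segment. So the point receives the label $p^0$ gives it. Finally, $p^0$ is the Bayes classifier. By \eqref{density} and Chebyshev's inequality, its expected and empirical error rates are both $(1+o(1))\bar n\omega$.

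(ii) The extra hypotheses give $\sqrt{m/N}\le\delta\sqrt\epsilon$ and $\xi=o(\sigma^2)$. By Lemma~\ref{lem:round} and \eqref{centroid}, $|v_a-\nu_a(p)|=o(\sigma^2\omega)$. Next,
\[
\nu_a(p)-\tilde\gamma_a=\frac{\E(x-\tilde\gamma_a)(p_a-1_a)}{\E p_a}=(k+O(\delta))\,\E(x-\gamma_a)(p_a-1_a)+O(\delta\epsilon).
\]
The last average has total variance at most $\mathbb E[|x-\gamma_a|^21_L]/N$. This is $O(m\epsilon/N)\le(\delta\epsilon)^2$, because $g$ is independent of $L$ and values of $|y|$ above a large constant contribute $O(\epsilon)$ to the expectation. Lemma~\ref{lem:integrals} now gives the formula. For the $k$-means centroids, use $p^0$ and Lemma~\ref{lem:kmeans} in the same way.
\end{proof}

\section{Proof of Theorem~\ref{thm:fine}}\label{sec:fine}

Here $m=d$, so $\xi$ and $m/(N\epsilon)$ are negligible. Let $S:=\bigoplus_aw_a\sigma^2\Sigma_a$, and let $\Pi_E$ be the orthogonal projection onto $\bigoplus_aE_a$. Then $S\Pi_E=\lambda\Pi_E$. By Lemma~\ref{lem:sample}(a), $U^\top U=S+O(\delta)$. Polar decomposition gives $U=U_0S^{1/2}+O(\delta)$, where $U_0$ has orthonormal columns.

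Put $\Pi:=U_0\Pi_EU_0^\top$, a projection of rank $n_E$. By Lemma~\ref{lem:split}(d), $T=U_0SU_0^\top+O(\delta)$. Hence, for a fixed $\kappa>0$,
\[
\lambda I-T\succeq\kappa\sigma^2(I-\Pi)-\delta I.
\]
By \eqref{key}, $\Tr((I-\Pi)Z)\le\delta\epsilon$, and so
\[
\|Z-\Pi Z\Pi\|_*\le2\sqrt{\Tr Z\cdot\Tr((I-\Pi)Z)}\le\delta\epsilon.
\]
Together with \eqref{spec}, this proves (i).

Let $A:=\Pi_EU_0^\top ZU_0\Pi_E\succeq0$. Then $\Tr A=(1+O(\delta))\epsilon$ and $\|Z-\lambda^{-1}UAU^\top\|_*\le\delta\epsilon$. In particular, $U^\top ZU=\lambda A+O(\delta\epsilon)$. For $a\ne b$, \eqref{nf3} and \eqref{key} give $\|U_a^\top ZU_b\|\lesssim\eta\le\delta\epsilon$. So we may discard the off-diagonal blocks of $A$. Its diagonal blocks $A_a$ satisfy
\[
\Big\|Z-\lambda^{-1}\sum_aU_aA_aU_a^\top\Big\|_*\le\delta\epsilon.
\]
By Lemma~\ref{lem:sample}(a), $PU_a/\sqrt N=w_a\sigma^2\Sigma_a+O(\delta)$. Therefore $\E|\zeta-\sum_a1_{C_a}A_ar|\le\delta\epsilon$. Replacing the sum by $A_t(x-\gamma_t)$ changes it only on $C^c\cup L$, at a total cost of $\delta\epsilon$. Now (ii) follows from \eqref{columns}, \eqref{centroid} and $\|q-p\|_1\le\delta\epsilon$.

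For (iii), some $A_a$ has a unit eigenvector $u$ with eigenvalue at least $\epsilon/(2km)$. By (ii) and Markov's inequality, all but $\delta N$ indices with label $a$ satisfy $|c_i-\nu_a(p)-A_a(x_i-\gamma_a)|\le\delta\epsilon$. Among these, the points $x_i$ that share a value of $c_i$ lie in a slab of width $\delta$ normal to $u$. Every such slab has probability at most $\delta$. Slabs form a class of bounded VC dimension, so with high probability each of them contains $o(N)$ sample points.\qed

\section{Proofs of Lemmas~\ref{lem:sample} and~\ref{lem:split}}\label{sec:prob}

We use two facts repeatedly. By Markov's inequality, a nonnegative variable with negligible expectation is at most $\delta$ with high probability. By \eqref{assume}, every fixed negative power of $N$ is negligible.

\begin{proof}[Proof of Lemma~\ref{lem:sample}]
The first claim involves only $y$, so for it we may take $m=d$. A point with label $a$ is in $L$ only if $2(y-\gamma_a)\cdot(\gamma_b-\gamma_a)\ge\Delta_{ab}^2-O(\sigma^2)$ for some $b\ne a$. The Gaussian tail bound gives $\mathbb P(i\in L)\lesssim\sigma e^{-J/\sigma^2}$. Off $L$, the vector $p$ is a vertex by the pointwise argument in Lemma~\ref{lem:growth}. So $\epsilon\lesssim\mathbb P(i\in L)$.

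Conversely, let $(a,b)$ attain $J$. The ellipsoid $(y-\gamma_a)^\top\Sigma_a^{-1}(y-\gamma_a)\le2J$ lies in the closed Voronoi cell of $\gamma_a$, and it touches the bisector of $\gamma_a$ and $\gamma_b$ at a point $y_0$. It has only one supporting hyperplane there, so all other centers are strictly farther from $y_0$. The set $\{|y-y_0|\le\sigma,\ |h_a-h_b|<\lambda\}$ has volume $\asymp\sigma^{d+1}$. On this set, the density is $\gtrsim\sigma^{-d}e^{-J/\sigma^2}$ and the gap is less than $\lambda$. If some coordinate of $p$ exceeded $3/4$, first-order optimality in \eqref{defp} would force a gap of at least $\lambda$. Hence $\sum_{a'}p_{a'}(1-p_{a'})\ge1/4$ on this set, and $\epsilon\gtrsim\sigma e^{-J/\sigma^2}$.

(a) The averages that involve only $y$ and $t$ have the claimed expectations up to exponentially small errors, and their variances are $O(1/N)$. Now condition on the $y_i$. Both $\E g1_{C_a}$ and $\E(y-\gamma_a)g^\top1_{C_a}$ have expected squared Frobenius norm $O(m/N)$. The singular values of an $n\times m'$ standard Gaussian matrix lie within $\sqrt{m'}+u$ of $\sqrt n$ with probability at least $1-2e^{-u^2/2}$ \cite[Corollary~5.35]{V}. Taking $u=N^{1/4}$ gives $\E gg^\top1_{C_a}=w_a\sigma^2I+O(\delta)$.

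(b) Both averages have standard deviation $O(\sqrt{\epsilon/N})\le\delta\epsilon$.

(c) With high probability, $\max_i|x_i-\gamma_a|^2\lesssim m+\log N$. The contribution of $x_i$ itself to $\tilde\gamma_a$ changes the inner product by $O((m+\log N)/N)$. Given $x_i$ and the labels, the remainder is a centered Gaussian of variance $O(|x_i-\gamma_a|^2/N)$. A union bound gives the estimate $O(\sqrt{(m+\log N)\log N/N})\le\delta$. Averaging over the $i$ with label $a$ gives the second claim.

(d) Condition on the labels. For a large constant $\kappa$ and $u\in\mathbb R^m$, put $\psi(u):=\|(|u\cdot(x-\gamma_t)|-\kappa)_+\|_2$. Then
\[
|u\cdot\E(x-\gamma_t)f|\le\kappa\|f\|_1+\psi(u)\|f\|_2.
\]
For $|u|=2$, $\psi(u)$ is an $O(\sigma/\sqrt N)$-Lipschitz function of $N$ standard Gaussians, and its mean is at most $\epsilon$ if $\kappa$ is large. By Gaussian concentration, $\psi(u)\le\epsilon+\sqrt{m/N}$ except with probability $e^{-\Omega(m/\sigma^2)}$. Take a union bound over twice a $1/2$-net of the unit sphere, which has at most $5^m$ points. The convex hull of these points contains the unit ball, and $\psi$ is convex. So the bound holds for all unit $u$.
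\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:split}]
We have $|NH_{ij}+g_i\cdot g_j|\lesssim1+|y_i|^2+|y_j|^2$. By Lemma~\ref{lem:sample}(a) and~(d), the part of $H$ outside $C\times C$ therefore has operator norm at most $\delta$. We absorb it into $T$. For $i\in C_a$ and $j\in C_b$,
\begin{equation}\label{Hblock}
NH_{ij}=\Big[\tfrac12\Delta_{ab}^2+(\gamma_a-\gamma_b)\cdot(r_i-r_j)\Big]-r_i\cdot r_j.
\end{equation}
The bracket vanishes if $a=b$, and lies between $0.3\Delta_{ab}^2$ and $0.7\Delta_{ab}^2$ otherwise.

In high dimension, let $NK_{ij}$ be the bracket and take $M=0$. The matrix $(r_i\cdot r_j/N)_{i,j\in C}$ has norm $\|\sum_aU_a^\top U_a\|\le\sigma^2+\delta$, so we are done.

In low dimension, we must move the terms $r_i\cdot r_j$ with $a\ne b$ out of $T$. Write $r_i=(r_i',\sigma z_i)$, where $|r_i'|\le\rho$, and condition on the $y_i$. The $z_i$ are then independent standard Gaussians. Put $s:=\sigma^2/\rho^2$. Let $\Psi(z,z')\ge0$ be the density of a pair of standard Gaussian vectors with coordinatewise correlation $-s$, relative to an independent pair. By Mehler's formula, $\Psi$ acts on Hermite polynomials of degree $j$ as multiplication by $(-s)^j$. Thus
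\[
\Psi(z,z')=1-s\,z\cdot z'+\Psi_2(z,z'),
\]
where the integral operator $\Psi_2$ annihilates affine functions and has norm at most $s^2$. (If $m=d$, take $\Psi=1$ and $\Psi_2=0$.) On the blocks with $a\ne b$, we use the identity
\begin{equation}\label{mehler}
-r_i\cdot r_j=-2\rho^2+\Big[\rho^2-r_i'\cdot r_j'+\rho^2\Psi(z_i,z_j)\Big]-\rho^2\Psi_2(z_i,z_j).
\end{equation}
There, let $NK_{ij}$ be the bracket in \eqref{Hblock} minus $2\rho^2$, let $NM_{ij}$ be the bracket in \eqref{mehler}, and let $N(T_1)_{ij}:=\rho^2\Psi_2(z_i,z_j)$. All three vanish elsewhere. Then $H=K+M-UU^\top-T_1$ on $C\times C$. Properties (a) and (b) hold, and $M\ge0$.

A Gaussian integral gives $\mathbb E\Psi^4=[(1-s^2)^3(1-9s^2)]^{-(m-d)/2}=e^{O(m\sigma^4)}$, which is $N^{o(1)}$ in low dimension. Since $\sigma^{-2}\lesssim\log N$, we also have $m=N^{o(1)}$, and hence $\mathbb E\Psi_2^4\le N^{o(1)}$.

\emph{Row sums.} Call $i\in C_a$ \emph{heavy} if $\frac1N\sum_{j\in C\setminus C_a}\Psi(z_i,z_j)>2$. Given $z_i$, this sum has mean at most $1$. By Chebyshev's inequality, $i$ is heavy with probability at most $N^{-1+o(1)}$. By Cauchy--Schwarz, the entries $\Psi(z_i,z_j)/N$ in heavy rows or columns have expected squared Frobenius norm at most $N^{-1/2+o(1)}$. Remove these terms from $M$ and absorb them into $T$. Then (c) holds.

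\emph{The norm of $T_1$.} For independent copies $f_1,\ldots,f_n$ of a random vector $f$ in a Hilbert space,
\[
\mathbb E\Big\|\frac1n\sum_if_if_i^*-\mathbb Eff^*\Big\|_{\mathrm{HS}}^2\le\frac{\mathbb E\|f\|^4}n.
\]
Apply this to the functions $\Psi_2(z_i,\cdot)$, $i\in C_a$, in Gaussian $L^2$. Then condition on these $z_i$, and apply it to the functions $\Psi_2(\cdot,z_j)$, $j\in C_b$, in $L^2$ of the uniform measure on $C_a$. With high probability, each step changes the squared operator norm of the kernel by at most $N^{-1/3}$. Hence $\|T_1\|\lesssim s^2+\delta=o(\lambda)$.

\emph{The norm of $T$.} Given $z_i$ with $i\notin C_b$, the vectors $\Psi_2(z_i,z_j)r_j$ for $j\in C_b$ are independent. They are centered, because $r_j$ is affine in $z_j$. So $\mathbb E\|T_1U\|_{\mathrm F}^2\le N^{-1+o(1)}$. The singular values of $U$ are $\gtrsim\sigma$. Thus $T_1$ is within $\delta$ of its compression to the orthogonal complement of the range of $U$, and
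\[
\|UU^\top+T_1\|\le\max\{\|U^\top U\|,\|T_1\|\}+\delta\le\lambda+\delta.\qedhere
\]
\end{proof}

\end{document}
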